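# Lower Bounds for Line Search Algorithms on Smooth Nonconvex Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the line searches needed to find a point with gradient norm at most $\epsilon$, for a possibly nonconvex function with $L$-Lipschitz gradient and initial gap at most $\Delta$. A search may be made on any line, and it reveals the function and its derivatives on the whole line. Let $N=L\Delta/\epsilon^2$ be large. In every dimension $n\ge 8$, every method, even a randomized one, needs a number of searches proportional to $N$ in the worst case. Steepest descent with a standard inexact search is therefore optimal there, up to a constant factor. In two variables, the optimal number has order $\log N$. In three variables, its order lies between $\sqrt N/\log^3N$ and $\sqrt N$. Dimensions four to seven remain open.

**Key Words.** Unconstrained optimization, line search algorithms, stationary points, lower bounds.

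## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is twice continuously differentiable, possibly nonconvex, and satisfies

$$\|\nabla^2f(x)\|\le L\quad\text{for all }x,\qquad f(0)-\inf f\le\Delta. \tag{2}$$

We call $x$ $\epsilon$-stationary if $|\nabla f(x)|\le\epsilon$, where $|\cdot|$ is the Euclidean norm, and we put $N=L\Delta/\epsilon^2$. Such a point is usually sought as follows.

**Algorithm A1.**

Step 1. Set $x_1=0$.

Step 2. For $k=1,2,\ldots$, repeat Steps 2a and 2b until $x_k$ is $\epsilon$-stationary.

Step 2a. Pick a descent direction $s_k$ at $x_k$.

Step 2b. Examine $f$ on the line $x_k+\alpha s_k$, and select $x_{k+1}$ on it with $\alpha>0$.

Potra and Shi (Ref. 1) gave a procedure for Step 2b that uses at most two gradients and otherwise only function values. It is meant for problems where function values are cheap, and their experiments indicate that spending more values on each line can lower the number of iterations. For $s_k=-\nabla f(x_k)$, inequality (24) of their paper gives

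$$f(x_k)-f(x_{k+1})\ge[\rho(1-\sigma)/(ML)]\,|\nabla f(x_k)|^2, \tag{3}$$

where $\rho,\sigma,M$ are constants of the search. Hence $O(N)$ iterations suffice. We ask how far this count can be reduced if the work done on a line costs nothing at all.

An *unlimited line search* takes any line in $R^n$ and returns $f$ and all its derivatives at every point of that line. Our lower bounds use only the fact that two functions which agree near the line give the same answer. A *method* chooses each line, and finally an output point, as a measurable function of the earlier answers and a random seed. Its lines need not pass through earlier iterates, and it need not decrease $f$.

Let $Q_n(N)$ be the least $Q$ such that some method, using at most $Q$ searches, outputs an $\epsilon$-stationary point with probability at least $1/2$ for every $f$ satisfying (2). By scaling, this number depends on $L,\Delta,\epsilon$ only through $N$. After the initial gradient, an iteration of Algorithm A1 costs one search, however Step 2b is carried out.

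Earlier lower bounds concern evaluations at single points. Carmon, Duchi, Hinder, and Sidford (Ref. 2) proved that order $N$ evaluations are needed when the dimension grows with $N$. Fixed dimension was studied by Vavasis (Ref. 3), Bubeck and Mikulincer (Ref. 4), and Hollender and Zampetakis (Ref. 5). The last authors showed that the deterministic complexity in the plane has order $\sqrt N$. The closest result is in Ref. 6: for every fixed $n\ge6$, randomized methods that evaluate at points can improve on order $N$ by at most a polylogarithmic factor.

Such bounds do not transfer automatically to lines, since one search replaces infinitely many evaluations. Part (iii) of our main result shows that the gain can be exponential.

**Theorem 1.1.** There are absolute constants $c,C,N_0>0$ such that, for all $N\ge N_0$:

(i) $cN\le Q_n(N)\le CN$ for every $n\ge8$;

(ii) $c\sqrt N/\log^3N\le Q_3(N)\le C\sqrt N$;

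(iii) $c\log N\le Q_2(N)\le C\log N$.

The lower bounds hold already for $C^\infty$ functions with bounded level sets. The upper bounds are attained by deterministic methods.

Thus, for $n\ge8$, no choice of directions and no line search improves the order of the count that follows from (3). Compared with the quoted result of Ref. 6, part (i) allows whole lines and has no logarithmic loss, but it needs two more variables. Its constant $c$ is extremely small. For $4\le n\le7$, we obtain only the lower bound in (ii) and the upper bound in (i).

The lower bounds rest on a random valley that leads to the minimizer. Valleys of this kind are used in Refs. 3–4, and hidden random paths go back to Aldous (Ref. 7). In units where $L=\epsilon=1$, a valley of length and depth $N$ has width about $\sqrt N$, so it can be followed in about $\sqrt N$ strides. To prevent long strides, we replace stretches of the valley by wide *lakes*. The floor of a lake slopes back toward its inlet, and the position of the outlet is random. A much narrower valley crosses the floor and carries lakes of its own. In eight variables, a line is unlikely to meet any part of this structure far beyond the part already found, and the probabilities involved are summable over all scales.

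Section 2 describes the functions, Section 3 proves the lower bounds, and Section 4 gives the algorithms.

## 2. Valley Functions and Basic Properties

Write points of $R^n$, $n\ge2$, as $y=(t,z)$, with $t\in R$ and $z\in R^{n-1}$. We refer to $t$ as time. Let $\zeta:R\to R^{n-1}$ be piecewise linear with finitely many pieces and Lipschitz constant at most $1/10$. Assume that $\zeta$ is zero for $t\le0$ and constant for $t\ge T>0$. The *path* and its *end* are

$$\Gamma=\{(t,\zeta(t)):t\le T\},\qquad E=(T,\zeta(T)).$$

A *lake* is a convex set

$$K(a,b,R)=\{(t,z):t\le b,\ |z-\zeta(a)|\le\min(t-a,R)\},$$

where $0\le a\le T$, $b>a$, $R>0$, and $|\zeta(t)-\zeta(a)|\le R$ on $[a,b]$. Its apex is $(a,\zeta(a))$.

Divide $\Gamma$ into a ray and finitely many segments, and choose finitely many lakes. To each part $S$ of $\Gamma$ and each lake $K=K(a,b,R)$, attach the *elementary function*

$$H_S(y)=-t+\operatorname{dist}(y,S)^2,\qquad P_K(y)=t-2a+2+\operatorname{dist}(y,K)^2,$$

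whose *base* is $S$ or $K$, respectively. With $d=\operatorname{dist}(y,K)$, we have $a-d\le t\le b+d$. Therefore,

$$1+(d-1)^2\le P_K(y)+t\le1+2(b-a)+(d+1)^2. \tag{4}$$

Let $h$ be the minimum of the elementary functions. One of them is *active* at $y$ if it equals $h(y)$ there. We smooth $h$ by a sup-convolution, as in Lasry and Lions (Ref. 8):

$$f_0(x)=\max_y\,[h(y)-2|x-y|^2]. \tag{5}$$

The *valley function* $f$ is the convolution of $f_0$ with a fixed $C^\infty$ probability density supported in $\{|x|\le1/20\}$.

**Lemma 2.1.** Let $h$ be the minimum of any finite nonempty family of elementary functions. Then (5) has a unique maximizer $y$, and $\nabla f_0(x)=4(y-x)$ is a convex combination of the gradients at $y$ of the functions active at $y$. Moreover, $f\in C^\infty$, $\|\nabla^2f\|\le4$, and $|\nabla f-\nabla f_0|\le1/5$.

**Proof.** The function $\varphi(y)=|y|^2-h(y)$ is the maximum of finitely many differentiable convex functions. We have

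$$f_0(x)=2|x|^2-\psi(2x),\qquad\psi(u)=\min_y\,[\varphi(y)+|y-u|^2].$$

The minimizer $y$ is unique. The Moreau envelope $\psi$ is convex, and its gradient $2(u-y)$ is 2-Lipschitz. Hence $\nabla f_0(x)=4(y-x)$, and both functions $2|x|^2\pm f_0$ are convex, so that $\nabla f_0$ is 4-Lipschitz. The condition $2(2x-y)\in\partial\varphi(y)$ gives the convex combination. The statements about $f$ follow by averaging. □

**Lemma 2.2.** A valley function has bounded level sets and satisfies $f(0)-\inf f\le T+1$. If $|\nabla f(x)|\le1/5$, then $|x-E|<2$.

**Proof.** Every elementary function tends to infinity with $|y|$ and is at least $-T-1/4$. Since $f_0\ge h$, the same is true of $f$. Since $0\in\Gamma$, we have $h(y)\le-t+|y|^2$, which gives $f_0(x)\le2|x|^2+2|x|+1/4$. Thus $f(0)<1/2$, and the first assertion follows.

Fix $y=(t,z)$. Let $e$ be the unit vector in the direction $z-\zeta(t)$, chosen arbitrarily if this difference is zero. Put $v=(1,2e)$. For a function active at $y$, let $p=(t_p,z_p)$ be the projection of $y$ on its base, and write $\nu=y-p=(\nu_t,\nu_z)$.

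(I) Suppose that the active function is $H_S$. Then $p$ is a nearest point of $\Gamma$. One-sided differentiation along $\Gamma$ gives $\nu_t\ge-|\nu_z|/10$, and also $\nu_t\le|\nu_z|/10$ if $p\ne E$. If $p=E$ and $\nu_t>0$, then $\zeta(t)=\zeta(t_p)$. In all cases,

$$|z-\zeta(t)-\nu_z|\le|\nu_z|/100.$$

Hence $e\cdot\nu_z\ge0.9|\nu_z|$ and $v\cdot\nu\ge|\nu|$. It follows that

$$v\cdot\nabla H_S(y)\ge-1+2\operatorname{dist}(y,\Gamma). \tag{6}$$

(II) Suppose that the active function is $P_K$, with $K=K(a,b,R)$. We first show that $p$ is not the apex. Otherwise, $s=a-t$ and $q=|z-\zeta(a)|$ satisfy $q\le s$, and

$$P_K(y)-h(y)\ge2-2s+s^2+q^2-(q+s/10)^2\ge2-2s+0.79s^2>0,$$

a contradiction. Next we show that $v\cdot\nu\ge0$.

Let $\nu_t\ge0$. Since $(t_p,\zeta(t_p))\in K$, the projection inequality gives $\nu_z\cdot(z-\zeta(t_p))\ge|\nu_z|^2$. Hence,

$$\nu_z\cdot(z-\zeta(t))\ge|\nu_z|\,(|\nu_z|-\nu_t/10).$$

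If $|\nu_z|>\nu_t/10$, then $e\cdot\nu_z>0$. Otherwise, $v\cdot\nu\ge\nu_t-\nu_t/5$. In both cases, $v\cdot\nu\ge0$.

Let $\nu_t<0$. Then $p$ lies on the conical part of the boundary, so $z_p-\zeta(a)=(t_p-a)u$ for a unit vector $u$. The normal $\nu$ is a nonnegative combination of $(-1,u)$, $(0,u)$, and $(1,0)$. Thus $\nu_z=|\nu_z|u$ and $|\nu_t|\le|\nu_z|$. Consequently, $z-\zeta(a)$ is a positive multiple of $u$ of length at least $|t-a|$. Since $|\zeta(t)-\zeta(a)|\le|t-a|/10$, we get $e\cdot u\ge1/2$, and again $v\cdot\nu\ge0$.

We have proved that

$$v\cdot\nabla P_K(y)=1+2v\cdot\nu\ge1. \tag{7}$$

If $\operatorname{dist}(y,\Gamma)\ge1$, then (6) and (7) show that every convex combination of active gradients has norm at least $1/\sqrt5$. If $\operatorname{dist}(y,\Gamma)<1\le|y-E|$, then no lake is active, by (4), and $p\ne E$ in (I). Every active gradient then has first component $-1+2\nu_t\le-0.8$.

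Finally, $|\nabla f(x)|\le1/5$ implies $|\nabla f_0(x)|\le2/5<1/\sqrt5$. By Lemma 2.1, the maximizer in (5) then satisfies $|y-E|<1$ and $|x-y|\le1/10$. □

After scaling, valley functions are therefore admissible whenever $N\ge100(T+1)$.

The next lemma shows that a lake conceals what lies inside it. Divide the elementary functions into nonempty groups numbered $0,\ldots,m$, and let $S_r$ be the union of the bases in group $r$. Assume that each $r\ge1$ has a *guard*, that is, a lake $K(a,b,R)$ from an earlier group, together with a number $w_r$, such that

$$w_r\ge2+\sqrt{1+2(b-a)},\qquad\{y:\operatorname{dist}(y,S_r)\le w_r\}\subseteq K(a,b,R). \tag{8}$$

The *zone* of group $r$ is $Z_r=\{y:\operatorname{dist}(y,S_r)<3w_r\}$. Let $h^{(s)},f_0^{(s)},f^{(s)}$ be the functions built from groups $0,\ldots,s$ only.

**Lemma 2.3.** If a line misses $Z_{s+1},\ldots,Z_m$, then $f=f^{(s)}$ in a neighborhood of that line.

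**Proof.** Suppose that $f_0(x)\ne f_0^{(s)}(x)$, and let $y=(t,z)$ be the maximizer defining $f_0^{(s)}(x)$. Since $h\le h^{(s)}$, we must have $h(y)<h^{(s)}(y)$. Let $r>s$ be the first group containing a function $F$ with $F(y)<h^{(s)}(y)$, and let $K=K(a,b,R)$ be its guard. By the choice of $r$,

$$F(y)<h^{(s)}(y)\le P_K(y). \tag{9}$$

Put $d=\operatorname{dist}(y,S_r)$. If $d\ge w_r$, then $\operatorname{dist}(y,K)\le d-w_r$, and (4) and (8) give

$$P_K(y)+t\le1+2(b-a)+(d-w_r+1)^2\le(d-1)^2\le F(y)+t.$$

This contradicts (9). Hence $d<w_r$ and $y\in K$.

Now (9) gives $h^{(s)}(y)+t\le2+2(b-a)$. By (4) and the definition of $H_S$, every function active for $h^{(s)}$ at $y$ has its base within distance $w_r$ of $y$. Its gradient has norm at most $1+2w_r$, so Lemma 2.1 gives $|x-y|<w_r$. Thus $f_0$ and $f_0^{(s)}$ can differ only within distance $2w_r$ of some $S_r$ with $r>s$. The convolution enlarges this distance by at most $1/20$. □

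## 3. Lower Bound Theorems

We generate a random path from a complete binary tree. The leaves have level $j_0$, and the root has level $J>j_0$. The parameters are radii $R_j\ge1$, $j_0<j\le J$, with $R_{j+1}\ge1.2R_j$, and a set of *wet* levels in $(j_0,J]$ that contains $J$. A node is wet if its level is.

Each node has an *entry* and an *exit*, which are vertices of the path. A leaf is a single vertex that serves as both. The entry of the root is the origin.

**Algorithm A2.** Given a node of level $j>j_0$ whose entry has $z$-coordinate $z_0$, its path is generated as follows.

Step 1. Draw independent *offsets* $\xi_1,\xi_2,\xi_3$, uniformly from the ball of radius $R_j$ about zero in $R^{n-1}$.

Step 2. For $i=1,2$, move linearly during time $30R_j$ to the $z$-coordinate $z_0+\xi_i$. This point is the entry of child $i$. Generate the path of that child, ending at its exit.

Step 3. Move linearly during time $30R_j$ to $z_0+\xi_3$. This point is the exit of the node.

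Each move changes $z$ by at most $3R_j$, so the Lipschitz constant is at most $1/10$. Along a node of level $j$, we have $|z-z_0|\le\sum_{i\le j}R_i\le6R_j$. The duration $D_j$ of such a node is not random:

$$D_{j_0}=0,\qquad D_j=2D_{j-1}+90R_j,\qquad T=D_J. \tag{10}$$

A wet node of level $j<J$ with entry time $a$ receives the lake $K(a,a+D_j,8R_j)$. The root receives $K(0,2T,8R_J)$.

Number the vertices $V_0,\ldots,V_m$ in order of time. Each $V_r$, $r\ge1$, is determined by the earlier vertices and one offset of its own. Cut every segment at its midpoint. Group $r$ corresponds to the half-segments adjacent to $V_r$ and to the lake with apex $V_r$, if there is one. The initial ray belongs to group 0. Thus group $r$ is determined by the vertices of index at most $r+1$.

For $r\ge1$, the guard is the lake of the nearest wet proper ancestor of the node whose entry or exit is $V_r$. For $r=m$, it is the lake of the root. If the guard has level $j$, we set $w_r=W_j:=5\sqrt{D_j}$.

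Let $j^+$ be the least wet level that is at least $j$, and let $j^-$ be the greatest wet level below $j$. Put $R_{j^-}=0$ if there is no such level. Define

$$\beta_j=14R_{j^-}+3W_{j^+},\qquad\omega_j=3W_{(j+1)^+}\quad(j<J),\qquad\omega_J=3W_J.$$

Note that $\omega_j\le\beta_j$ unless $j$ is a wet level below $J$. We assume that

$$\beta_j\le R_j,\qquad j_0<j\le J. \tag{11}$$

For a node $B$ other than the root, let $\Gamma_B$ be the union of the half-segments adjacent to the vertices of its subtree.

**Lemma 3.1.** If the parent of $B$ has level $j$, then the zones of all vertices in the subtree of $B$ lie within distance $\beta_j$ of $\Gamma_B$. Moreover, (8) holds for every $r\ge1$.

**Proof.** A lake in the subtree has level at most $j^-$, so each of its points is within $14R_{j^-}$ of the point of $\Gamma_B$ with the same time. The guards of the vertices in the subtree have level at most $j^+$. This proves the first assertion.

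The first condition in (8) holds because $b-a\le2D_j$ for a guard of level $j$. For the second, let $r<m$, and let the guard have level $j$ and entry time $a$. The vertex $V_r$ lies in the subtree of a child of the guarding node. By the first assertion and (11), the points of $Z_r$ satisfy

$$a+14R_j\le t\le a+D_j-14R_j,\qquad|z-\zeta(a)|\le7R_j.$$

Hence they lie in the guard. The points of $Z_m$ satisfy $14R_J\le t\le T+R_J$ and $|z|\le7R_J$, so they lie in the lake of the root. □

For $n\ge3$, put

$$p_j=D_j\beta_j^{\,n-2}/R_j^{\,n-1}+(\omega_j/R_j)^{n-2}. \tag{12}$$

Since $D_j\ge R_j$, the second term is at most the first unless $j$ is a wet level below $J$. In what follows, $C_n$ denotes constants depending only on $n$.

**Lemma 3.2.** Let $V_u$ be the entry of a node whose parent has level $j$. Conditionally on $V_0,\ldots,V_{u-1}$, any fixed line $\Lambda$ meets $\bigcup_{r\ge u}Z_r$ with probability at most $C_n\sum_{i\ge j}p_i$.

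**Proof.** The vertices of index at least $u$ can be listed as follows. Each proper ancestor $A$ of the node contributes its own exit and at most two complete subtrees of its children. The offsets of all these vertices are independent of the conditioning. Let $A$ have level $i$. It suffices to bound each of its contributions by $C_np_i$.

(I) Consider the subtree of a child $B$. Condition on all offsets except the offset $\xi$ of the entry of $B$. On the time interval of $\Gamma_B$,

$$\zeta(t)=\theta(t)\xi+\zeta_0(t),\qquad1/2\le\theta(t)\le1,$$

where $\theta$ and $\zeta_0$ are fixed. Take a fixed point $y=(t,z)$, and let $\hat t$ be the time in this interval nearest to $t$. If $\operatorname{dist}(y,\Gamma_B)\le2\beta_i$, then $|z-\zeta(\hat t)|\le3\beta_i$. Therefore,

$$\Pr[\operatorname{dist}(y,\Gamma_B)\le2\beta_i]\le(6\beta_i/R_i)^{n-1}. \tag{13}$$

By Lemma 3.1, the zones in question lie in the ball of radius $2D_i$ about the entry of $A$. The part of $\Lambda$ in that ball has a $\beta_i$-net of at most $5D_i/\beta_i$ points. If $\Lambda$ meets one of the zones, some point of the net is within $2\beta_i$ of $\Gamma_B$. By (13), this has probability at most $C_nD_i\beta_i^{n-2}/R_i^{n-1}$.

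(II) Consider the exit $X$ of $A$, with time $t_X$, and condition on all offsets except its own. Its zone is the $\omega_i$-neighborhood of at most two half-segments. We may assume that $\omega_i\le R_i$, since otherwise $p_i>1$.

Let $O$ be a vertex adjacent to $X$. It is fixed by the conditioning, and its time differs from $t_X$ by some $G\ge30R_i$. Let $\Pi$ be the affine hull of $\Lambda$ and $O$. Since $O$ is not in the hyperplane $t=t_X$, the intersection of $\Pi$ with that hyperplane has dimension at most one.

Suppose that $y\in\Lambda$ is within $\omega_i$ of $O+\theta(X-O)$, where $1/2\le\theta\le1$. Then $y'=O+(y-O)/\theta$ lies in $\Pi$, and $|y'-X|\le2\omega_i$. Slide $y'$ along the line through $O$ until its time is $t_X$. It moves by at most

$$2\omega_i(1.01G+2\omega_i)/(G-2\omega_i)<3\omega_i.$$

Hence $X$ is within $5\omega_i$ of a fixed line in the hyperplane. Since $X$ is uniform in an $(n-1)$-dimensional ball of radius $R_i$, this has probability at most $C_n(\omega_i/R_i)^{n-2}$. □

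We now pass from one fixed line to an adaptive method.

**Theorem 3.1.** For each $n\ge3$, there is a $\kappa_n>0$ with the following property. If the parameters satisfy (11) and

$$\sum_{j=j_0+1}^J2^{j-j_0}p_j\le\kappa_n, \tag{14}$$

then $Q_n(N)\ge2^{J-j_0-1}$ for all $N\ge100(D_J+1)$.

**Proof.** Let $f$ be the random valley function, and let $\epsilon=1/5$. Consider a method with fewer than $2^{J-j_0-1}$ searches, and fix its seed. Add a last search on a line through its output. This gives lines $\Lambda_1,\ldots,\Lambda_q$, where $q$ is at most half the number of leaves.

Let $r_k$ be the largest $r$ such that $\Lambda_k$ meets $Z_r$, with $r_k=0$ if there is none. Define the strictly increasing *states*

$$\tau_1=0,\qquad\tau_{k+1}=\max(\tau_k,r_k)+1.$$

An index $u$ is *skipped* if $\tau_k<u<\tau_{k+1}$ for some $k$. In that case, $r_k\ge u$.

Let $V_u$ be the entry of a node, and let $V_{u'}$ be the entry of its parent, of level $j$. The subtree of the parent has $3\cdot2^{j-j_0}-2$ vertices, so $u-u'<3\cdot2^{j-j_0}$. If $u$ is skipped and $u'$ is not, then

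$$\text{some }\Lambda_k\text{ with }u'\le\tau_k<u\text{ meets }\textstyle\bigcup_{r\ge u}Z_r. \tag{15}$$

We claim that the lines with $u'\le\tau_k<u$ belong to a list of at most $u-u'$ lines determined by $V_0,\ldots,V_{u-1}$. For $u=1$, the list consists of $\Lambda_1$. For $u\ge2$, run the method on $f^{(u-2)}$, and compute states from $Z_1,\ldots,Z_{u-2}$ only. This auxiliary run is determined by $V_0,\ldots,V_{u-1}$, and at most $u-u'$ of its lines have states in $[u',u)$. If $\tau_k<u$ in the true run, then all earlier lines missed every $Z_r$ with $r\ge u-1$. By Lemma 2.3 and induction, the two runs have the same $k$th line and the same $k$th state. This proves the claim.

By Lemma 3.2, event (15) has probability at most $C_n2^{j-j_0}\sum_{i\ge j}p_i$. Index 0 is never skipped. Summing along the ancestors of a leaf, we find that the index of the leaf is skipped with probability at most

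$$C_n\sum_j2^{j-j_0}\sum_{i\ge j}p_i\le2C_n\sum_i2^{i-j_0}p_i.$$

This is at most $1/10$ if $\kappa_n$ is small enough. By the Markov inequality, the probability that at least half the leaves are skipped is at most $1/5$.

If the output is $\epsilon$-stationary, then $\Lambda_q$ meets $Z_m$, by Lemma 2.2, and so $\tau_{q+1}>m$. Every leaf index that is not skipped is then one of $\tau_1,\ldots,\tau_q$. Hence at least half the leaves are skipped.

For each seed, the method thus succeeds with probability at most $1/5$. Averaging over the seed, we obtain a valley function on which it succeeds with probability at most $1/5$. □

We note that $Q_n(N)$ is nondecreasing in $n$. Indeed, a search for $f(x)+(L/2)|x'|^2$, with additional variables $x'$, can be simulated by one search for $f$. This extension also preserves smoothness and bounded level sets.

**Theorem 3.2.** There is an absolute constant $c>0$ such that $Q_n(N)\ge cN$ for all $n\ge8$ and all sufficiently large $N$.

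**Proof.** It suffices to take $n=8$. Let $j_0=l_0$ be a large integer, and put $l_{i+1}=\lfloor1.32\,l_i\rfloor$. For $J>j_0$, the wet levels are $J$ and those $l_i$, $i\ge1$, that are smaller than $J$. Define

$$R_j=2^{\,0.3j+0.699l_i},\qquad l_i<j\le l_{i+1}.$$

Below, $C$ is independent of $j_0$ and $J$.

We have $R_{j+1}\ge2^{0.3}R_j\ge1.2R_j$ and $R_j\le2^{0.999j}$. For large $j_0$, (10) gives

$$D_j\le90\cdot2^j\sum_{k>j_0}2^{-0.001k}\le2^j.$$

If $l=l_{i+1}$, then $l/1.32\le l_i\le(l+1)/1.32$. Therefore,

$$2^{0.829l}\le R_l\le2\cdot2^{0.83l}. \tag{16}$$

Now let $l=l_i<j\le\min(l_{i+1},J)$. Then $j^+\le1.32l$, and $j^-$ either equals $l$ or does not exist. Hence,

$$\beta_j\le28\cdot2^{0.83l}+15\cdot2^{0.66l}\le43\cdot2^{0.83l}.$$

Since $R_j\ge2^{0.999l}$, condition (11) holds for large $j_0$. The first term of (12) satisfies

$$D_j\beta_j^6/R_j^7\le C\,2^{\,j+4.98l-2.1j-4.893l}=C\,2^{-1.1j+0.087l}\le C\,2^{-1.013j}.$$

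If $j$ is a wet level below $J$, then $\omega_j\le15\cdot2^{0.66j}$, and (16) gives

$$(\omega_j/R_j)^6\le C\,2^{-1.014j}.$$

Thus $p_j\le C2^{-1.013j}$ at every level, and the sum in (14) is at most $C2^{-j_0}$, uniformly in $J$.

Fix $j_0$ so large that all these requirements and (14) hold. Take the largest $J$ with $100(2^J+1)\le N$, and apply Theorem 3.1. □

**Theorem 3.3.** There is an absolute constant $c>0$ such that $Q_n(N)\ge c\sqrt N/\log^3N$ for all $n\ge3$ and all sufficiently large $N$.

**Proof.** Take $n=3$ and $j_0=0$, and let $J$ be the only wet level. For a large constant $A$, put

$$R_j=\lambda2^j,\qquad\lambda=AJ^52^J.$$

Then

$$D_j=90j\lambda2^j,\qquad D_J=90AJ^64^J,\qquad\beta_j=\omega_j=15\sqrt{90/A}\;\lambda/J^2.$$

Hence $2^jp_j\le CA^{-1/2}/J$, with an absolute constant $C$. Conditions (11) and (14) hold for all $J$ once $A$ is large enough. Apply Theorem 3.1 with the largest $J$ such that $100(D_J+1)\le N$. □

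In the plane, a line can cross the valley wherever the method wishes, so we hide only its end.

**Theorem 3.4.** There is an absolute constant $c>0$ such that $Q_2(N)\ge c\log N$ for all sufficiently large $N$.

**Proof.** For an integer $m\ge2$, put $G=10^6m^3$ and $T=mG$. Let the path have $m$ segments of duration $G$, the $i$th of which has slope $i/(10m)$. Group 0 corresponds to the ray, the first segment, and the lake $K(0,2T,2T)$. For $1\le r<m$, group $r$ corresponds to segment $r+1$. Condition (8) holds with $w_r=w=5\sqrt T=5000m^2$.

Each $f^{(s)}$, $0\le s<m$, is the valley function of the path stopped at time $(s+1)G$. By Lemma 2.2, no point is $1/5$-stationary for two of these functions.

We show that a line meets at most four zones. Otherwise, it passes within $3w$ of three points on pairwise nonadjacent segments. Their times $t_1<t_2<t_3$ differ by at least $G$. The slopes of the chords over $[t_1,t_2]$ and $[t_2,t_3]$ lie on opposite sides of the slope of the middle segment, each at distance at least $1/(20m)$ from it. The vertical distance from the middle point to the chord over $[t_1,t_3]$ is therefore at least

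$$\frac1{10m}\cdot\frac{(t_2-t_1)(t_3-t_2)}{t_3-t_1}\ge\frac G{20m}=10w.$$

That chord is the longest side of the triangle, and its slope is at most $1/10$. So the triangle has width greater than $6w$, a contradiction.

By Lemma 2.3, applied to groups $0,\ldots,s$, the functions $f^{(s-1)}$ and $f^{(s)}$ give the same answer on any line that misses $Z_s$. Each search thus has at most five possible answers within this family. A method with a fixed seed and $Q$ searches has at most $5^Q$ outputs. For uniformly random $s$, it succeeds with probability at most $5^Q/m$. Hence $Q_2(N)\ge\log_5(m/2)$ whenever $N\ge100(10^6m^4+1)$. □

## 4. Line Search Algorithms for Two and Three Variables

The upper bound in Theorem 1.1(i) follows from (3). For the other two, we confine a stationary point to a shrinking region, as is done with point evaluations in Refs. 4–5. Both algorithms use exact knowledge of $f$ on the searched lines, and we count only the searches.

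Let $F$ be a function on $R^2$ with $L_F$-Lipschitz gradient, such that $F(x)\ge F(0)$ for $|x|\ge R$. Write $g_k=\nabla F(x_k)$.

**Algorithm A3.**

Step 1. Set $x_1=0$ and $\Omega_1=\{|x|\le R\}$.

Step 2. For $k=1,2,\ldots$, while $g_k\ne0$, perform Steps 2a–2c.

Step 2a. Choose a line through $x_k$ that bisects the area of $\Omega_k$ and is not orthogonal to $g_k$.

Step 2b. Let $x_{k+1}$ minimize $F$ on the intersection of this line with $\Omega_k$.

Step 2c. Set $\Omega_{k+1}=\{x\in\Omega_k:g_{k+1}\cdot(x-x_{k+1})\le0\}$.

For $k=1$, every line through $x_1$ bisects $\Omega_1$. For $k\ge2$, the set $\Omega_k$ lies on the descent side of the line through $x_k$ orthogonal to $g_k$, and the required line is found by rotating that one. In particular, every iteration after the first has the form of Algorithm A1 applied to $F$.

**Theorem 4.1.** Under the above assumptions on $F$, Algorithm A3 satisfies

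$$|g_k|\le L_FR\,2^{-(k-1)/2}.$$

Consequently, $Q_2(N)=O(\log N)$.

**Proof.** Suppose that $g_k\ne0$, and let $U_k$ be the open disk with center $x_k-g_k/L_F$ and radius $|g_k|/L_F$. The Lipschitz condition gives $F<F(x_k)$ on $U_k$. We prove by induction that $U_k\subseteq\Omega_k$ and that $F\ge F(x_k)$ on $\partial\Omega_k$. Both statements hold for $k=1$.

The chosen line enters $U_k$, so $F(x_{k+1})<F(x_k)$ and $x_{k+1}$ is interior to $\Omega_k$. Hence $g_{k+1}$ is orthogonal to the line. If $g_{k+1}\ne0$, then $\Omega_{k+1}$ is one of the two halves of $\Omega_k$, and $F\ge F(x_{k+1})$ on its boundary. The disk $U_{k+1}$ has points in $\Omega_{k+1}$ and misses that boundary, so it lies in $\Omega_{k+1}$. This completes the induction. Comparing the areas of $U_k$ and $\Omega_k$ proves the inequality.

For problem (1), scale so that $L=\epsilon=1$ and $\Delta=N$. Apply the algorithm to

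$$F(x)=f(x)+\tfrac12\sqrt{1+|x|^2},\qquad L_F=3/2,\qquad R=2N+1.$$

After $O(\log N)$ searches, $|g_k|\le1/2$, and then $|\nabla f(x_k)|\le1$. □

In three variables, we adapt the algorithm of Hollender and Zampetakis (Ref. 5), replacing its grids of points by parallel lines. Again, let $L=\epsilon=1$ and $\Delta=N\ge1$.

**Algorithm A4.**

Step 1. Set $\Omega=[-8N,8N]^3$, $x=0$, $\theta=1/4$, and $\ell_0=16N$.

Step 2. While the length $\ell$ of a longest side of $\Omega$ exceeds $1/4$, perform Steps 2a–2d.

Step 2a. Set $\eta=\sqrt{\ell/\ell_0}/100$ and $\delta=\sqrt{\ell\eta}/4$.

Step 2b. Cut $\Omega$ across a longest side into three equal boxes. In each of the two cutting rectangles, search two opposite edges and equally spaced parallel segments between them, at most $\delta$ apart. Let $S$ be the union of the searched segments.

Step 2c. Let $x^+$ minimize $f$ on $\{y\in S\cup\{x\}:f(y)+\theta|y-x|\le f(x)\}$.

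Step 2d. Discard an outer third of $\Omega$ whose distance from $x^+$ is at least $\ell/6$, keeping a closed box. Replace $x$ by $x^+$ and $\theta$ by $\theta+\eta$.

Step 3. Output $x$.

**Theorem 4.2.** Algorithm A4 finds a 1-stationary point with $O(\sqrt N)$ searches. Hence $Q_3(N)=O(\sqrt N)$.

**Proof.** Each value $\ell=\ell_0(2/3)^i$ occurs at most three times, so $\sum\eta<1/4$ and $\theta<1/2$ throughout. We prove the invariant

$$f(y)+\theta|y-x|>f(x),\qquad y\in\partial\Omega. \tag{17}$$

It holds initially by (2). By Step 2c and the triangle inequality, it remains true on the old boundary when $x$ is replaced by $x^+$.

The function $\phi(y)=f(y)+\theta|y-x^+|$ is at least $f(x^+)$ on $S$. Indeed, a point violating this would be feasible in Step 2c and would have a smaller value of $f$. On the new face, $|y-x^+|\ge\ell/6$, so the second derivatives of $\phi$ in unit directions are at most $1+6\theta/\ell\le13$. Interpolation between neighboring segments gives, on this face,

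$$\phi(y)\ge f(x^+)-13\delta^2/8>f(x^+)-\eta|y-x^+|.$$

This proves (17) for the updated quantities.

By (17), the minimum of $f(y)+\theta|y-x|$ over the final box is attained at an interior point, where $|\nabla f|\le\theta$. Hence $|\nabla f(x)|\le1/2+\sqrt3/4<1$.

One pass needs at most $2(\ell/\delta+2)=80(\ell\ell_0)^{1/4}+4$ searches. These numbers sum to $O(\sqrt N)$. □

Inequality (3) and Theorems 3.2–3.4, 4.1, and 4.2 together prove Theorem 1.1. In particular, the least dimension in which $Q_n(N)$ has order $N$ is between four and eight. We have not determined it.
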